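\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mo}[1]{\llbracket#1\rrbracket}
\newcommand{\val}[3]{\llbracket#1\rrbracket_{#3}(#2)}
\newcommand{\cl}[1]{\lceil#1\rceil}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\Gr}{\mathsf{Gr(P)}}
\newcommand{\MW}{M_\mathsf{P}}
\newcommand{\MB}{\mathcal{M}_\mathsf{Gr(P)}}

\title{A Short Proof that Wadge's and Bezem's Semantics Agree on the
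Ground Atoms of Definitional Higher-Order Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A definitional higher-order logic program has two well-known extensional
meanings: its minimum model in a hierarchy of monotonic relations (Wadge), and
the minimum model of its ground instantiation (Bezem). Charalambidis,
Rondogiannis and Symeonidou proved that the two give the same truth value to
every ground atom built from the symbols of the program. Their argument relies
on a monotonicity theorem of Bezem and on a theory of semantic extensions of
ground terms. We give a self-contained proof of the same theorem that needs
neither. Its nontrivial half consists of one definition by recursion on types,
one structural induction and a direct check of the clauses. No fixed-point
iteration is involved. Bezem's monotonicity theorem, restricted to definitional
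programs, follows as a corollary.
\end{abstract}

\section{Introduction}
In extensional higher-order logic programming, a predicate is determined by the
arguments of which it is true. Wadge~\cite{Wa91} obtained a semantics of this
kind for the class of \emph{definitional} programs, by interpreting predicates as
monotonic relations; his approach was developed further in~\cite{KRW05,CHRW13}.
Bezem~\cite{Bezem99,Bezem01} obtained another one, by substituting ground terms
for variables and reading the result as a propositional program. Charalambidis,
Rondogiannis and Symeonidou~\cite[Theorem~4]{CRS15} showed that for a
definitional program the two semantics make the same ground atoms
true.\footnote{Our comparisons and numbered references are to~\cite{CRS15}. We
have not consulted the journal version~\cite{CRS17}.}

It is routine that an atom true under Bezem's semantics is true under Wadge's.
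For the converse, the proof in~\cite{CRS15} builds a higher-order model that
reproduces Bezem's truth values exactly. It introduces \emph{semantic
extensions} of ground terms, proves by a simultaneous induction that they exist
and reflect the order, and shows that the model assigns a semantic extension to
each predicate constant. The last two steps both invoke a separate theorem of
Bezem~\cite{Bezem02}, according to which the minimum ground model is monotonic.
Related results were later obtained in the richer setting of higher-order
constrained Horn clauses, in the form of reductions to first-order clauses. Pham,
Ramsay and Ong~\cite{PRO18} go through a continuous semantics, while Ong and
Wagner~\cite{OW19} analyze the iterates of the immediate consequence operator and
prove a resolution system complete.

In this paper we prove the theorem of~\cite{CRS15}, for all definitional
programs, without any of these tools. The observation behind the proof is that
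the higher-order model only has to keep the false ground atoms false. Such a
model can be written down by recursion on types, starting from \emph{any} model
of the ground instantiation, monotonic or not. Two short lemmas verify it, and
the definitional case of Bezem's monotonicity theorem turns from a prerequisite
into a corollary.

Several ingredients are borrowed. The plan of comparing each minimum model with
a model derived from the other is that of~\cite{CRS15}, as are the easy direction
and the idea of making a predicate true unless a false ground atom forbids it.
Comparing values with terms by an inequality is familiar from proofs of
computational adequacy~\cite{Plotkin77,Winskel93}. Describing a set of monotonic
relations by its greatest element is a device used for refinement types by
Cathcart Burn, Ong and Ramsay~\cite{COR18}. Our contribution is to apply the
construction of~\cite{CRS15} recursively to all ground terms, so that it takes
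the place of the semantic extensions on which it was built.

Section~\ref{sec:overview} explains the idea on a small program, and
Section~\ref{sec:background} fixes the language and its two semantics. The whole
proof is in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares it
with other arguments and locates the use of the definitional restrictions.

\section{Intuitive Overview of the Proof}\label{sec:overview}
We first show why reproducing a ground model exactly is a delicate matter.

\begin{example}\label{ex:exact}
Take the following program, written in Prolog-like notation:
\[
\begin{array}{l}
\texttt{q(a).}\\
\texttt{r(a).}\\
\texttt{p(Q):-Q(a),Q(b).}
\end{array}
\]
Under Wadge's semantics \texttt{Q} ranges over the four subsets of
$\{\mathtt{a},\mathtt{b}\}$, and under Bezem's over the two terms \texttt{q} and
\texttt{r}. The ground instantiation has the minimum model
$\{\texttt{q(a)},\texttt{r(a)}\}$, but it also has the model
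$\{\texttt{q(a)},\texttt{r(a)},\texttt{p(r)}\}$. No assignment of relations
reproduces the latter: \texttt{q} and \texttt{r} would both denote
$\{\mathtt{a}\}$, so \texttt{p(q)} and \texttt{p(r)} would have the same
value.\qed
\end{example}

A construction that aims at exactness must therefore exclude such behavior in the
minimum model, and this is the role of Bezem's theorem in~\cite{CRS15}. If we
only wish to preserve falsehood, the obstacle disappears. We assign to each
ground term a relation, its \emph{ceiling}, that is false where some false ground
atom requires it and true everywhere else.

\begin{example}
Start from either of the two ground models of Example~\ref{ex:exact}. Since
\texttt{q(b)} and \texttt{r(b)} are false, \texttt{q} and \texttt{r} have the
ceiling $\{\mathtt{a}\}$. Since \texttt{p(q)} is false, the ceiling of \texttt{p}
is false of all subsets of the ceiling of \texttt{q}. It is true of the remaining
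sets, $\{\mathtt{b}\}$ and $\{\mathtt{a},\mathtt{b}\}$. The three ceilings form a
model of the program. It is not the minimum model, in which \texttt{p} is false
of $\{\mathtt{b}\}$. However, it makes \texttt{p(q)} false, and hence so does the
minimum model.\qed
\end{example}

\section{Definitional Programs and their Semantics}\label{sec:background}
This section recalls the definitions of~\cite{CRS15} that are needed to state the
theorem.

\subsection{Syntax}
The base types are $\iota$ (individuals) and $o$ (truth values). The
\emph{predicate types} $\pi$ and the \emph{argument types} $\rho$ are generated by
\[
\pi ::= o \mid (\rho\to\pi), \qquad \rho ::= \iota \mid \pi .
\]
Thus a predicate type has the form $\rho_1\to\cdots\to\rho_n\to o$ with $n\geq 0$.

\begin{definition}
Variables of any argument type, individual constants (of type $\iota$) and
predicate constants (of predicate types) are \emph{terms}. An $n$-ary function
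symbol $\mathsf{f}$ and terms $\sE_1,\ldots,\sE_n:\iota$ give a term
$(\mathsf{f}\,\sE_1\cdots\sE_n):\iota$. Terms $\sE_1:\rho\to\pi$ and $\sE_2:\rho$
give a term $(\sE_1\,\sE_2):\pi$. An \emph{expression} is a term or an equality
$(\sE_1\approx\sE_2):o$ between terms of type $\iota$. Expressions of type $o$
are \emph{atoms}, and expressions without variables are \emph{ground}.
\end{definition}

\begin{definition}\label{def:program}
A \emph{definitional program} is a set of clauses
$\pp\,\sV_1\cdots\sV_n\leftarrow\sB_1,\ldots,\sB_m$ with $n,m\geq0$, where $\pp$
is a predicate constant, the head $\pp\,\sV_1\cdots\sV_n$ and all the $\sB_j$ are
atoms, and
\begin{enumerate}
\item $\sV_1,\ldots,\sV_n$ are pairwise distinct variables;
\item every other variable of the clause has type $\iota$.
\end{enumerate}
\end{definition}

For instance, the fact \texttt{q(a)} is written
$\mathsf{q}\,\sX\leftarrow(\sX\approx\mathsf{a})$. We fix a definitional program
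$\sP$ and consider only expressions whose constants and function symbols occur in
$\sP$. The set of ground terms of type $\rho$ is denoted by $U_{\sP,\rho}$. A
\emph{ground substitution} $\theta$ maps finitely many variables to ground terms
of the same types, and $\sE\theta$ is the result of carrying out these
replacements in $\sE$. The \emph{ground instantiation} $\Gr$ consists of all
variable-free clauses obtained in this way from clauses of $\sP$.

\subsection{Wadge's Semantics}
Each argument type $\rho$ denotes a poset $(\mo{\rho},\sqsubseteq)$. The set
$\mo{\iota}=U_{\sP,\iota}$ is ordered by equality, and $\mo{o}=\{\false,\true\}$
by $\false\leq\true$. The set $\mo{\rho\to\pi}$ consists of the monotonic
functions from $\mo{\rho}$ to $\mo{\pi}$, ordered pointwise. Hence the elements
of $\mo{\rho_1\to\cdots\to\rho_n\to o}$ are the (curried) truth-valued functions
that are monotonic in each of their $n$ arguments, and $e\sqsubseteq e'$ means
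that $e\,d_1\cdots d_n=\true$ always implies $e'\,d_1\cdots d_n=\true$.

\begin{definition}
A \emph{Herbrand interpretation} $I$ gives each predicate constant $\pp:\pi$ a
value $I(\pp)\in\mo{\pi}$. We write $I\sqsubseteq J$ if
$I(\pp)\sqsubseteq J(\pp)$ for all $\pp$. A \emph{state} $s$ gives each variable
$\sV:\rho$ under consideration a value $s(\sV)\in\mo{\rho}$.\footnote{The states
of~\cite{CRS15} are defined on all variables, which presupposes
$U_{\sP,\iota}\neq\emptyset$. Each of our states then extends to a total one, so
the two conventions yield the same models. The proofs below do not need any
$U_{\sP,\rho}$ to be nonempty.} The value $\val{\sE}{I}{s}\in\mo{\rho}$ of an
expression $\sE:\rho$ is given by
\begin{gather*}
\val{\sV}{I}{s}=s(\sV),\qquad
\val{\mathsf{c}}{I}{s}=\mathsf{c},\qquad
\val{\pp}{I}{s}=I(\pp),\\
\val{\mathsf{f}\,\sE_1\cdots\sE_n}{I}{s}
  =\mathsf{f}\,\val{\sE_1}{I}{s}\cdots\val{\sE_n}{I}{s},\qquad
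\val{\sE_1\,\sE_2}{I}{s}=\val{\sE_1}{I}{s}\;\val{\sE_2}{I}{s},\\
\val{\sE_1\approx\sE_2}{I}{s}=\true
  \iff \val{\sE_1}{I}{s}=\val{\sE_2}{I}{s},
\end{gather*}
where $\mathsf{c}$ is an individual constant. We omit $s$ when $\sE$ is ground.
We call $I$ a \emph{Herbrand model} of $\sP$ if, for each clause, every state that
makes all the body atoms true under $I$ also makes the head true.
\end{definition}

Wadge's semantics is the $\sqsubseteq$-minimum Herbrand model $\MW$ of
$\sP$~\cite{Wa91,KRW05}. It exists because the value of a body atom is monotonic
in $I$, so that the pointwise conjunction of all Herbrand models is again a model.

\subsection{Bezem's Semantics}
\begin{definition}
An \emph{interpretation of $\Gr$} is a function
$G:U_{\sP,o}\to\{\false,\true\}$. It is extended to ground equalities by letting
$G(\sE_1\approx\sE_2)=\true$ exactly when $\sE_1$ and $\sE_2$ are the same term.
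It is a \emph{model} of $\Gr$ if it makes the head of a clause of $\Gr$ true
whenever it makes all the body atoms of that clause true.
\end{definition}

Bezem's semantics assigns to ground atoms their values in the minimum model $\MB$
of the propositional program $\Gr$. This too is the pointwise conjunction of all
models~\cite{Lloyd87}. Both $\MW$ and $\MB$ can also be described as least
fixed-points, but we use only that they are minimum models.

\section{Equivalence of the two Semantics}\label{sec:proof}
Let $G$ be any model of $\Gr$. We derive from it a Herbrand model of $\sP$ by
means of the following notion.

\begin{definition}\label{def:ceiling}
The \emph{ceiling} $\cl{\sE}\in\mo{\rho}$ of a ground expression $\sE:\rho$ is
defined by recursion on $\rho$. If $\rho=\iota$, then $\cl{\sE}=\sE$. If
$\rho=\rho_1\to\cdots\to\rho_n\to o$ and $d_i\in\mo{\rho_i}$, then
\begin{equation}\label{eq:ceiling}
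\cl{\sE}\,d_1\cdots d_n=\true \iff
\begin{array}{l}
G(\sE\,\sD_1\cdots\sD_n)=\true \text{ for all } \sD_1,\ldots,\sD_n\\
\text{with } \sD_i\in U_{\sP,\rho_i} \text{ and } d_i\sqsubseteq\cl{\sD_i}
\text{ for every } i.
\end{array}
\end{equation}
The Herbrand interpretation $N$ is defined by $N(\pp)=\cl{\pp}$.
\end{definition}

The right-hand side of~\eqref{eq:ceiling} mentions ceilings only at the smaller
types $\rho_i$. Increasing some $d_i$ can only shrink the set of tuples
$\sD_1,\ldots,\sD_n$ to be tested, so $\cl{\sE}$ is monotonic and does belong to
$\mo{\rho}$. For $n=0$ the definition says that $\cl{\sA}=G(\sA)$ for every
ground atom $\sA$.

The first lemma states that an expression stays below its ceiling if its
variables and predicate constants stay below theirs.

\begin{lemma}\label{lem:bound}
Let $I\sqsubseteq N$ be a Herbrand interpretation and let $\sE$ be an expression.
Let $s$ be a state and $\theta$ a ground substitution, both defined on the
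variables of $\sE$, with $s(\sV)\sqsubseteq\cl{\sV\theta}$ for each such variable
$\sV$. Then $\val{\sE}{I}{s}\sqsubseteq\cl{\sE\theta}$.
\end{lemma}
\begin{proof}
We use induction on $\sE$. A term of type $\iota$ is built only from individual
constants, function symbols and variables $\sX:\iota$, for which the hypothesis
reads $s(\sX)=\sX\theta$. Therefore both sides equal $\sE\theta$ if $\sE:\iota$,
and both equal $G(\sE\theta)$ if $\sE$ is an equality. For a predicate variable
or a predicate constant the claim is one of the hypotheses.

It remains to treat $\sE=(\sE_1\,\sE_2)$, where
$\sE_1:\rho_1\to\cdots\to\rho_n\to o$ and $n\geq1$. Put $e=\val{\sE_1}{I}{s}$ and
$d_1=\val{\sE_2}{I}{s}$. By induction, $e\sqsubseteq\cl{\sE_1\theta}$ and
$d_1\sqsubseteq\cl{\sE_2\theta}$. Suppose that $e\,d_1\,d_2\cdots d_n=\true$. The
first inequality gives $\cl{\sE_1\theta}\,d_1\cdots d_n=\true$, and the second
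allows us to choose $\sD_1=\sE_2\theta$ in~\eqref{eq:ceiling}. Hence
$G((\sE\theta)\,\sD_2\cdots\sD_n)=\true$ whenever $d_i\sqsubseteq\cl{\sD_i}$ for
$i=2,\ldots,n$. This says that $\cl{\sE\theta}\,d_2\cdots d_n=\true$. Thus
$e\,d_1\sqsubseteq\cl{\sE\theta}$.
\end{proof}

With this bound, each clause of $\sP$ can be checked on its ground instances.

\begin{lemma}\label{lem:model}
$N$ is a Herbrand model of $\sP$.
\end{lemma}
\begin{proof}
Let $\pp\,\sV_1\cdots\sV_n\leftarrow\sB_1,\ldots,\sB_m$ be a clause of $\sP$ and
let $s$ be a state with $\val{\sB_j}{N}{s}=\true$ for all $j$. We need
$\cl{\pp}\,s(\sV_1)\cdots s(\sV_n)=\true$. Following~\eqref{eq:ceiling}, we take
any ground terms $\sD_i$ with $s(\sV_i)\sqsubseteq\cl{\sD_i}$ and show that
$G(\pp\,\sD_1\cdots\sD_n)=\true$.

Set $\sV_i\theta=\sD_i$, which is possible because the $\sV_i$ are distinct. Any
other variable $\sX$ of the clause has type $\iota$, so we may set
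$\sX\theta=s(\sX)$. Now $s(\sV)\sqsubseteq\cl{\sV\theta}$ for all variables $\sV$
of the clause, and Lemma~\ref{lem:bound} gives
$\true=\val{\sB_j}{N}{s}\leq G(\sB_j\theta)$ for all $j$. Since $G$ satisfies the
clause $\pp\,\sD_1\cdots\sD_n\leftarrow\sB_1\theta,\ldots,\sB_m\theta$ of $\Gr$,
we obtain $G(\pp\,\sD_1\cdots\sD_n)=\true$.
\end{proof}

The theorem of Charalambidis, Rondogiannis and Symeonidou now follows by using
the minimality of each model once.

\begin{theorem}\label{th:main}
Let $\sP$ be a definitional program, with minimum Herbrand model $\MW$, and let
$\MB$ be the minimum model of $\Gr$. Then $\val{\sA}{\MW}{}=\MB(\sA)$ for every
$\sA\in U_{\sP,o}$.
\end{theorem}
\begin{proof}
Form the ceilings with $G=\MB$. Lemma~\ref{lem:model} gives $\MW\sqsubseteq N$,
so Lemma~\ref{lem:bound}, with empty $s$ and $\theta$, gives
$\val{\sA}{\MW}{}\leq\cl{\sA}=\MB(\sA)$.

For the opposite inequality it suffices to show that $H(\sA)=\val{\sA}{\MW}{}$
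defines a model of $\Gr$. Ground terms of type $\iota$ denote themselves, so this
formula also gives ground equalities their prescribed values. Consider the ground
instance of a clause of $\sP$ under $\theta$, and put
$s(\sV)=\val{\sV\theta}{\MW}{}$. Then $\val{\sE}{\MW}{s}=\val{\sE\theta}{\MW}{}$
for every expression $\sE$ in the clause: this holds for variables and constants,
and the value of a compound expression is determined by the values of its parts.
So if $H$ makes the body of the instance true, then $s$ makes the body of the
clause true under $\MW$. As $\MW$ is a model, $s$ makes the head true as well,
and hence $H$ makes the head of the instance true.
\end{proof}

We can now deduce the result of~\cite{Bezem02} in the form in which it is assumed
in~\cite[Theorem~2]{CRS15}. For ground terms of type $\iota$, let
$\sD\preceq\sD'$ mean $\sD=\sD'$. For ground terms of type
$\rho_1\to\cdots\to\rho_k\to o$, let it mean that
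$\MB(\sD\,\mathsf{C}_1\cdots\mathsf{C}_k)\leq
\MB(\sD'\,\mathsf{C}_1\cdots\mathsf{C}_k)$ for all
$\mathsf{C}_i\in U_{\sP,\rho_i}$.

\begin{corollary}\label{cor:bezem}
Let $\sP$ be a definitional program, $\sE\in U_{\sP,\rho\to\pi}$ and
$\sD,\sD'\in U_{\sP,\rho}$. If $\sD\preceq\sD'$, then
$\sE\,\sD\preceq\sE\,\sD'$.
\end{corollary}
\begin{proof}
Take $G=\MB$. We have $\val{\sD}{\MW}{}\sqsubseteq\cl{\sD}$ by
Lemma~\ref{lem:bound}, and $\cl{\sD}\sqsubseteq\cl{\sD'}$ directly from
Definition~\ref{def:ceiling} and $\sD\preceq\sD'$. So Lemma~\ref{lem:bound}
applies to any atom $\sE\,\sV\,\mathsf{C}_1\cdots\mathsf{C}_k$ with ground
$\mathsf{C}_i$, for $s(\sV)=\val{\sD}{\MW}{}$ and $\sV\theta=\sD'$. Together with
Theorem~\ref{th:main}, it yields
\[
\MB(\sE\,\sD\,\mathsf{C}_1\cdots\mathsf{C}_k)
=\val{\sE\,\sV\,\mathsf{C}_1\cdots\mathsf{C}_k}{\MW}{s}
\leq\MB(\sE\,\sD'\,\mathsf{C}_1\cdots\mathsf{C}_k).\qedhere
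\]
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that the two semantics agree on the ground atoms of a definitional
program using nothing beyond their definitions as minimum models. Our
Lemma~\ref{lem:bound} corresponds to Lemma~6 of~\cite{CRS15}, and our
Lemma~\ref{lem:model} to one step in the proof of Theorem~4 there. Bezem's
monotonicity theorem, the existence and order reflection of semantic extensions
(Lemma~5 there), and the verification that the constructed model consists of
semantic extensions have no counterpart in the proof of Theorem~\ref{th:main}.
Monotonicity of the ground model is not used implicitly either, since both lemmas
hold for the second model of Example~\ref{ex:exact}, which lacks it.

The proof can also be compared with what the standard method for computational
adequacy~\cite{Plotkin77,Winskel93} would give. That method defines a logical
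relation $d\lhd\sE$ as equality at type $\iota$, as $d\leq G(\sE)$ at type $o$,
and by ``related arguments give related results'' at higher types. It then proves
a lemma like Lemma~\ref{lem:bound}, shows by another induction on types that the
relation holds of the bottom element and is preserved by suprema, and ends with
an induction along the fixed-point iteration. The canonical model theorem
of~\cite{OW19} follows a similar pattern, with a relation between semantic
values. Unfolding~\eqref{eq:ceiling} shows that $d\lhd\sE$ is equivalent to
$d\sqsubseteq\cl{\sE}$, so the ceiling is the greatest value related to $\sE$.
Defining this value directly dispenses with the relation, its closure properties
and the iteration.

Finally, the two restrictions of Definition~\ref{def:program} were used only to
choose $\theta$ in Lemma~\ref{lem:model}. This accounts for the counterexample
given in~\cite{CRS15} for non-definitional programs.

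\begin{example}
In the program \texttt{p(a):-Q(a)} the predicate variable \texttt{Q} occurs only
in the body. The atom \texttt{p(a)} is true in every Herbrand model, because
\texttt{Q} may denote $\{\mathtt{a}\}$, but it is false in $\MB$. The only ground
term that can replace \texttt{Q} is \texttt{p}, whose ceiling for $G=\MB$ is
empty. Thus $\{\mathtt{a}\}$ lies below no ceiling, and $\theta$ cannot be
chosen.\qed
\end{example}

On the other hand, suppose that the second restriction is dropped, but that the
type of each additional predicate variable contains a ground term $\mathsf{T}$
which $\MB$ makes true of all ground arguments. By~\eqref{eq:ceiling},
$\cl{\mathsf{T}}$ is then the greatest element of that type. We may let $\theta$
send the variable to $\mathsf{T}$, and the proof of Theorem~\ref{th:main} goes
through with no other change. Using the universal relation as a witness for such
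variables is a known device; see, for example,~\cite{OW19}.

\end{document}
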